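# A Short Proof of the Domain-Shift Bound for MMD-based Anomaly Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The anomaly scorer of ACSleuth (Xu et al., 2024) is trained on a linear-kernel maximum mean discrepancy (MMD) between reconstruction deviations. Its main guarantee says that this quantity concentrates around its shift-free population value in every target domain. The original proof splits the statistic into four terms and bounds them with two imported concentration inequalities. We give a short, self-contained proof from one telescoping identity, in which the domain shift cancels exactly. Under the boundedness that the original proof requires, we obtain the same exponent and lower the prefactor from 12 to 2. The identity also handles Gaussian noise, where the bound holds on every bounded range of deviations. An example shows that this restriction on the range is necessary.

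## 1 Introduction

Anomalous cells are often found by training a generative model on healthy reference cells and examining how it fails to reconstruct the cells of a target sample. Technical differences between samples, known as **Domain Shifts** (DS), contaminate these reconstruction deviations. Theorem 3.3 of Xu et al. [2024], which we call the *ACSleuth theorem*, says that the linear-kernel MMD is robust to this contamination. For the deviations $\delta^x_m$ of $m$ inliers and $\delta^\xi_n$ of $n$ anomalies, with $C=m/n\ge1$, it asserts that

$$
\mathbb P\Big(\big|MMD^2(\delta^x_m,\delta^\xi_n)-MMD^2(P_{\delta^{x*}},P_{\delta^{\xi*}})\big|\ge\varepsilon\Big)\le\alpha\exp\Big(-\frac{\beta C}{1+C}\,n\varepsilon^2\Big). \tag{1}
$$

Here $\alpha,\beta$ are constants, and $P_{\delta^{x*}},P_{\delta^{\xi*}}$ are the DS-free laws of the deviations.

The original proof separates **i)** an MMD between biological components, **ii)** an MMD between nuisance components, and **iii)** two cross terms. It yields $\alpha=12$ and $\beta=(128K_+^2)^{-1}$, where $K_+$ bounds several suprema of inner products. These suprema are finite only for bounded noise, although the data model specifies Gaussian noise. The theorem therefore has a bounded reading and a Gaussian reading, and we treat both.

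No such separation is needed. The statistic is affine in each cell, and its slope is a difference of two averages, so a common shift drops out. Moving the cells one at a time from their means to their observed values writes the whole error as a single sum, whose exponential moment can be bounded term by term. The contributions of this paper are:

- A short proof of (1) for all $\varepsilon>0$ in the bounded setting, with $\alpha=2$ and the original $\beta$ (**Theorem 3.1**). It uses only Markov's inequality and Hoeffding's one-variable lemma, whose proof we include.
- An extension to Gaussian noise by the same identity (**Theorem 3.2**).
- An example showing that, with Gaussian noise, no constants make (1) true for all $\varepsilon$ at once (**Theorem 3.3**).

## 2 Related Works

### 2.1 Concentration of the MMD

Gretton et al. [2012] prove deviation bounds for MMD estimators with bounded kernels. They use the bounded differences inequality [McDiarmid, 1989] for the biased estimator and the U-statistic inequality of Hoeffding [1963] for the unbiased one. Pitcan [2017] surveys extensions of the latter inequality to unbounded kernels. Wei et al. [2026] study the limiting law of the unbiased estimator for unequal sample sizes.

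The only earlier proof of the ACSleuth theorem that we know is that of Xu et al. [2024]. It applies an MMD deviation bound twice and Hoeffding's inequality to both cross terms, then takes a union bound. The cross-term estimates treat products with shared factors as independent, which they generally are not. Our proof has no cross terms to estimate and quotes no deviation bound.

### 2.2 Martingales and Quadratic Forms

With a linear kernel, the unbiased MMD is the two-sample statistic of Chen and Qin [2010], who compute its mean and analyze it with a martingale central limit theorem. Ziemann [2025] uses the martingale structure of diagonal-free quadratic forms to prove the Hanson–Wright inequality.

Our exponential-moment step is the classical one of Hoeffding [1963] and Azuma [1967], with a random variance term handled as in Freedman [1975]. For bounded data, our argument is the martingale method behind McDiarmid's inequality in a case where the increments are explicit, and that inequality would give the same constant. We claim no novelty for these techniques. Our contribution is to apply them to the unsplit statistic, where one formula removes the shift, centers the error and bounds the increments.

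## 3 Methods

### 3.1 Reconstruction Deviations

**Data model.** In Xu et al. [2024], a target cell is the sum of its biological content, a target-domain vector $b^t$, and noise. Its reconstruction is the sum of a reconstructed content and the reference-domain vector $b^r$. Subtracting gives the following model, with $b=b^t-b^r$. We state explicitly the independence used in their proof.

**Assumption 3.1.** *There are $m\ge2$ inliers and $n\ge2$ anomalies, with deviations*

$$
\delta_i=\delta_i^*+b+e_i\in\mathbb R^d,\qquad i=1,\dots,m+n.
$$

*The vector $b$ is fixed and arbitrary. The DS-free deviation $\delta_i^*$ has law $P_{\delta^{x*}}$, with mean $\mu_x$, for inliers, and law $P_{\delta^{\xi*}}$, with mean $\mu_\xi$, for anomalies. The noises $e_i$ have mean zero and may have different laws. All the $\delta_i^*$ and $e_i$ are independent.*

**The statistic.** Let $n_i\in\{m,n\}$ be the size of the class containing cell $i$. Define

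$$
F(z)=\sum_{i\ne j}\gamma_{ij}\langle z_i,z_j\rangle,\qquad
\gamma_{ij}=\begin{cases}\dfrac1{n_i(n_i-1)},& i,j\text{ in the same class},\\[2mm] -\dfrac1{mn},&\text{otherwise}.\end{cases}
$$

The unbiased statistic in (1) is $F(\delta)$, and the population value is $\|\mu_x-\mu_\xi\|^2$. The scorer's loss is $\mathcal L_p=-MMD^2$, so it has the same absolute error. Write

$$
D=F(\delta)-\|\mu_x-\mu_\xi\|^2,\qquad N=\frac{mn}{m+n}=\frac{Cn}{1+C}.
$$

Then (1) reads $\mathbb P(|D|\ge\varepsilon)\le\alpha e^{-\beta N\varepsilon^2}$. Note that $\sum_i n_i^{-2}=1/N$.

### 3.2 Theoretical Analysis

The first result is the ACSleuth theorem in the setting of its original proof (proof in Appendix A.1).

**Theorem 3.1.** *Under Assumption 3.1, suppose that all $\delta_i$ lie almost surely in a fixed set of diameter at most $\Delta>0$. Then, for every $\varepsilon>0$,*

$$
\mathbb P(|D|\ge\varepsilon)\le2\exp\Big(-\frac{N\varepsilon^2}{2\Delta^4}\Big).
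$$

The hypothesis holds whenever $K_+$ is finite, so this proves (1). Changing $b$ does not change $\Delta$, and the condition $C\ge1$ is not needed.

To compare constants, recall that the MMD lemma of Xu et al. [2024] assumes kernel values in $[0,K_+]$. They apply it to the vectors $\delta_i^*$ and to the vectors $b+e_i$. Each family then ranges over a set of diameter at most $\sqrt{2K_+}$, so we may take $\Delta^2=8K_+$. Theorem 3.1 gives

$$
\alpha=2,\qquad\beta=(128K_+^2)^{-1}.
$$

Appendix A.4 shows that these constants also hold when kernel values may be negative.

The next result allows Gaussian noise, for which $K_+=\infty$ (proof in Appendix A.2).

**Theorem 3.2.** *Under Assumption 3.1, suppose that all $\delta_i^*$ lie almost surely in a fixed set of diameter at most $\Delta$. Suppose also that each $e_i$ is Gaussian with $\mathbb E\|e_i\|^2\le\tau^2$, where $\tau>0$. Then, for every $\varepsilon>0$,*

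$$
\mathbb P(|D|\ge\varepsilon)\le4\exp\Big(-\frac{N\varepsilon^2}{2(\Delta^2+4\tau^2)(\Delta+\sqrt\varepsilon)^2}\Big).
$$

*In particular, for any $\varepsilon_0>0$, inequality (1) holds for all $0<\varepsilon\le\varepsilon_0$, with $\alpha=4$ and $\beta^{-1}=2(\Delta^2+4\tau^2)(\Delta+\sqrt{\varepsilon_0})^2$.*

No proof can remove the dependence on $\varepsilon_0$ (proof in Appendix A.3).

**Theorem 3.3.** *There is a model satisfying the hypotheses of Theorem 3.2, with $d=\Delta=\tau=1$, such that*

$$
\mathbb P(D\ge\varepsilon)\ge e^{-N\varepsilon-5}\qquad\text{for all }m,n\ge2\text{ and }\varepsilon>0.
$$

*Hence, for any $\alpha,\beta>0$, inequality (1) fails in this model once $\varepsilon$ is large enough.*

## 4 Conclusion

The robustness of the linear-kernel MMD to DS follows from one fact: the statistic is affine in each cell, with a slope that a common shift does not change. This gives a short proof of the ACSleuth theorem with its original exponent and a smaller prefactor. It also gives a valid form of the theorem under Gaussian noise.

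## A Theorem Proofs

### A.1 Proof of Theorem 3.1

**Step 1: the identity.** Since $F$ has no diagonal terms, it is affine in $z_i$, with slope

$$
2\sum_{j\ne i}\gamma_{ij}z_j=\frac2{n_i}\Big(\text{average of the other }z_j\text{ in }i\text{'s class}\;-\;\text{average of the }z_j\text{ in the opposite class}\Big). \tag{2}
$$

Start with $z_j=\mathbb E\delta_j$ for all $j$. There $F=\|(\mu_x+b)-(\mu_\xi+b)\|^2=\|\mu_x-\mu_\xi\|^2$. For $i=1,\dots,m+n$ in turn, move $z_i$ from $\mathbb E\delta_i$ to $\delta_i$. Summing the changes in $F$ gives

$$
D=\sum_i\langle a_i,g_i\rangle,\qquad a_i=\delta_i-\mathbb E\delta_i, \tag{3}
$$

where $g_i$ is the slope (2) at the $i$-th move. The $a_i$ are independent, and $g_i$ is a function of $a_1,\dots,a_{i-1}$. Write $\|g\|^2=\sum_i\|g_i\|^2$.

**Step 2: the tail.** Suppose that $\mathbb Ee^{\langle a_i,t\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $i$ and all $t\in\mathbb R^d$. Integrating out $a_{m+n},\dots,a_1$ in that order gives, for every real $\lambda$,

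$$
\mathbb E\exp\big(\lambda D-\tfrac12\lambda^2\sigma^2\|g\|^2\big)\le1.
$$

For $r>0$, Markov's inequality with $\lambda=\pm\varepsilon/(\sigma^2r^2)$ yields

$$
\mathbb P\big(|D|\ge\varepsilon,\ \|g\|\le r\big)\le2\exp\Big(-\frac{\varepsilon^2}{2\sigma^2r^2}\Big). \tag{4}
$$

**Step 3: the constants.** The closed convex hull of the given set has diameter at most $\Delta$. It contains every $\delta_j$ and $\mathbb E\delta_j$, and therefore both averages in (2). Thus $\|g_i\|\le2\Delta/n_i$, and $\|g\|\le2\Delta/\sqrt N$ almost surely.

The centered variable $\langle a_i,t\rangle$ lies in an interval of length $\Delta\|t\|$, so Lemma A.1 allows $\sigma=\Delta/2$. Taking $r=2\Delta/\sqrt N$ in (4) proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Steps 1 and 2 did not use boundedness. Now $a_i=(\delta_i^*-\mathbb E\delta_i^*)+e_i$ is a sum of two independent terms, and $\langle e_i,t\rangle$ is a centered Gaussian with variance at most $\tau^2\|t\|^2$. By Lemma A.1, inequality (4) holds with $\sigma^2=\Delta^2/4+\tau^2$.

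Write $g_i=p_i+q_i$, where $q_i=2\sum_{j<i}\gamma_{ij}e_j$ and $p_i$ is the slope with the noise deleted. Step 3 gives $\|p\|\le2\Delta/\sqrt N$. The stacked vector $q=(q_i)_i$ is a centered Gaussian, and

$$
\mathbb E\|q\|^2\le2\tau^2\sum_{i\ne j}\gamma_{ij}^2
=2\tau^2\Big(\frac1{m(m-1)}+\frac1{n(n-1)}+\frac2{mn}\Big)\le\frac{4\tau^2}{N^2}.
$$

Take $r=2(\Delta+\sqrt\varepsilon)/\sqrt N$. If $\|g\|>r$, then $\|q\|^2>4\varepsilon/N$. Hence (4) and Lemma A.2 give

$$
\mathbb P(|D|\ge\varepsilon)\le2\exp\Big(-\frac{N\varepsilon^2}{2(\Delta^2+4\tau^2)(\Delta+\sqrt\varepsilon)^2}\Big)+\sqrt2\exp\Big(-\frac{N\varepsilon}{4\tau^2}\Big).
$$

The first denominator is at least $8\tau^2\varepsilon$, so the second exponential is at most the first. Since $2+\sqrt2<4$, the theorem follows. ∎

### A.3 Proof of Theorem 3.3

Let $b=0$ and $e_i\sim\mathcal N(0,1)$. Let $\delta_i^*=0$ for inliers and $\delta_i^*=1$ for anomalies. This arises when normal cells have content $0$, anomalous cells have content $1$, and the generator always returns the normal content.

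Let $\bar e_x,\bar e_\xi$ be the sample means of the noise in the two classes, and let $s_x^2,s_\xi^2$ be its unbiased sample variances. Expanding $F$ gives

$$
D=\Big(1+\frac G{\sqrt N}\Big)^2-1-R,\qquad G=\sqrt N(\bar e_\xi-\bar e_x),\qquad R=\frac{s_x^2}m+\frac{s_\xi^2}n.
$$

The variable $G$ is standard normal. It is independent of $R$, because the mean and variance of a Gaussian sample are independent. Since $\mathbb ER=1/N$, Markov's inequality gives $\mathbb P(R\le2/N)\ge1/2$.

Put $h=\sqrt{N\varepsilon+2}$. If $G\ge h$ and $R\le2/N$, then $D\ge\varepsilon$. Using $(h+1)^2/2\le h^2+1$, we get

$$
\mathbb P(D\ge\varepsilon)\ge\tfrac12\,\mathbb P(h\le G\le h+1)\ge\frac{e^{-h^2-1}}{2\sqrt{2\pi}}\ge e^{-N\varepsilon-5}.\qquad∎
$$

### A.4 The Constant for Signed Kernels

This subsection concerns only the numerical value of $\beta$. Let $u$ range over the values of the $\delta_i^*$, and $w$ over the values of the $b+e_i$. Suppose only that $K_+$ bounds the suprema used in the original proof: $\|u\|^2\le K_+$, $\|w\|^2\le K_+$, and $\langle u,w\rangle$ varies by at most $K_+$ when $u$ is restricted to either class. These bounds extend to closed convex hulls.

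Run Step 1 in two passes. First move each $\delta_i^*$ from its mean to its observed value, and then do the same for each $e_i$. The $2(m+n)$ moves are independent, and Lemma A.1 allows $\sigma^2=K_+$ for each.

By (2), each slope is $2/n_i$ times an average of differences between two cells. In the first pass these differences satisfy $\|u-u'\|^2\le4K_+$. In the second they satisfy

$$
\|u-u'+w-w'\|^2\le8K_++2\langle u,w-w'\rangle-2\langle u',w-w'\rangle\le12K_+.
$$

So the squared slopes sum to at most $r^2=64K_+/N$, and (4) gives $\mathbb P(|D|\ge\varepsilon)\le2\exp\big(-N\varepsilon^2/(128K_+^2)\big)$.

### A.5 Lemmas

Both lemmas are standard.

**Lemma A.1** (Hoeffding [1963]). *If a real random variable $X$ has mean zero and lies in an interval of length $L$, then $\mathbb Ee^X\le e^{L^2/8}$.*

*Proof.* Let $\psi(s)=\log\mathbb Ee^{sX}$, so that $\psi(0)=\psi'(0)=0$. The value $\psi''(s)$ is the variance of $X$ under the law reweighted by $e^{sX}$. Since $X$ is within $L/2$ of the interval's midpoint, $\psi''\le L^2/4$. Hence $\psi(1)\le L^2/8$. ∎

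**Lemma A.2.** *If $q$ is a centered Gaussian vector with $\mathbb E\|q\|^2\le s$, where $s>0$, then $\mathbb P(\|q\|^2\ge t)\le\sqrt2\,e^{-t/(4s)}$.*

*Proof.* Diagonalizing the covariance gives $\|q\|^2/s=\sum_lc_lG_l^2$ in law, with $G_l$ standard normal, $c_l\ge0$ and $\sum_lc_l\le1$. Since $\mathbb Ee^{G_l^2/4}=\sqrt2$, convexity gives $\mathbb Ee^{\|q\|^2/(4s)}\le\sqrt2$. Markov's inequality finishes the proof. ∎
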